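# A Change-of-Measure Approach for the Sample Consistency of Learnt Temporal Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Xu, Ruan, Korpeoglu, Kumar and Achan (2021) asserts that a neural-temporal kernel remains sample-consistent when its spectral distribution is learnt within an $f$-divergence ball. Its proof combines convex duality, bounded differences, a square-exponential moment bound and a covering argument. We give a short proof from the inequalities of Jensen and Hölder and Hoeffding's lemma. The statement needs correction: we show that, as printed, it fails for large kernel norm $M$, for divergence order $k\le1$, and when the supremum is allowed to choose among feature samples. We prove the corrected theorem for all $M$ and all $k>1$, and we obtain the printed constants for $k\ge2$ and $M\le4$.

## 1 Introduction

Random Fourier features turn the problem of learning a kernel into that of learning a distribution over frequencies (Rahimi & Recht, 2007; Sinha & Duchi, 2016). Xu et al. (2021) use this device to give neural networks access to continuous time. Since the distribution is fitted to the data, their Theorem 1 controls the error over a whole divergence ball. Their proof dualizes the supremum over the ball (Ben-Tal et al., 2013), establishes sub-Gaussianity by bounded differences, and passes to an exponential moment of the squared error. It then invokes their Proposition 1, a uniform approximation theorem proved by covering the input domain.

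Most of this can be avoided. If we exponentiate the error first, Hölder's inequality removes the learnt distribution and leaves an ordinary moment generating function at one frequency. Moreover, the feature error is a single scalar average, so no approximation over the input domain is needed. Our contributions are the following.

- We give a self-contained proof of the consistency theorem without duality, martingale concentration or covering (Appendix A.2).
- The proof gives more than the original bound: the radius of the ball enters only through a prefactor, and the feature error is free of the dimension.
- We show by counterexamples that the printed statement must be corrected.

## 2 Notations and Background

The events $z_i=(x_i,t_i)\in\mathbb R^{d+1}$, $1\le i\le n$, are i.i.d., with $n\ge2$. The neural network kernel $\Sigma=\Sigma^{(h)}$ is fixed, and $M=\|\Sigma\|_\infty\in(0,\infty)$. A frequency is a pair $\omega=(\omega',\omega'')\in\mathbb R^{2d+2}$, and its feature is

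$$
\psi_\omega(z)=\tfrac12\big(\cos z^\top\omega'+\cos z^\top\omega'',\ \sin z^\top\omega'+\sin z^\top\omega''\big).
$$

This is the average of two unit vectors. Hence $H_\omega(z,\tilde z)=\Sigma(x,\tilde x)\,\psi_\omega(z)^\top\psi_\omega(\tilde z)$ satisfies $|H_\omega|\le M$. Put

$$
U(\omega)=\frac1{n(n-1)}\sum_{i\ne j}H_\omega(z_i,z_j),\qquad u(\omega)=\mathbb E\,U(\omega),\qquad \Delta=U-u .
$$

### 2.1 Understanding the two sources of error

With $\omega_1,\dots,\omega_m$ drawn i.i.d. from a spectral distribution $Q$, the sample kernel of Xu et al. and its expectation for fixed $Q$ are

$$
\hat\Sigma_T(Q)=\frac1m\sum_{j=1}^mU(\omega_j),\qquad \Sigma_T(Q)=\int u\,dQ .
$$

Their difference is a *data error* plus a *feature error*:

$$
\hat\Sigma_T(Q)-\Sigma_T(Q)=\int\Delta\,dQ+W(Q),\qquad W(Q)=\frac1m\sum_{j=1}^mU(\omega_j)-\int U\,dQ. \tag{1}
$$

Given the true spectral distribution $S$ and a radius $\delta\ge0$, define

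$$
\mathcal B=\Big\{Q\ll S:\ \int\Big(\frac{dQ}{dS}\Big)^kdS-1\le\delta\Big\},\qquad G=\sup_{Q\in\mathcal B}\Big|\int\Delta\,dQ\Big|.
$$

The supremum $G$ is measurable, because $\Delta$ is bounded and $L^1(S)$ is separable.

### 2.2 Difference between the printed statement and its valid form

Theorem 1 of Xu et al. asserts, for every $k>0$, that

$$
\Pr\Big(\sup_{Q\in\mathcal B}\big|\hat\Sigma_T(Q)-\Sigma_T(Q)\big|\ge\varepsilon\Big)\le\sqrt2\exp\Big(\frac{-n\varepsilon^2}{64\max\{4,M\}(1+\delta)}\Big)+C(\varepsilon), \tag{2}
$$

where

$$
C(\varepsilon)=c\,a^{\frac{2d+2}{d+3}}\exp\Big(\frac{-m\varepsilon^2}{32\max\{16,M^2\}(d+3)}\Big),\qquad a=\frac{2R\sigma\max\{4,M\}}{\varepsilon}.
$$

Here $c$ depends at most on $d$, and $\sigma^2$ bounds the second moment of the learnt distribution. We write $m$ for their $d_h$, which plays the role of the number of features in their Proposition 1. We write $R$ for the size of the domain, which they give as $l^2t_{\max}^2$ when $x$ ranges over a set of diameter at most $l$ and $t\in[0,t_{\max}]$.

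**Claim 1.** *Inequality (2) fails in each of the following cases.*

1. *$M$ is large. The first exponent must scale as $M^{-2}$.*
2. *$k\le1$, or $k$ is close to $1$. The first exponent must be $O(k-1)$ as $k\downarrow1$.*
3. *The supremum also ranges over feature samples, generated either independently for each $Q$ or by arbitrary invertible maps of shared noise.*

The examples are in Appendix A.1. The third case settles how to read the supremum. The original proof bounds the data error uniformly over $\mathcal B$, and it bounds the feature error for one distribution at a time. This is also why the second moment of one distribution appears on the right of (2). Accordingly, we bound $G+|W(\hat Q)|$ for an arbitrary learnt $\hat Q\in\mathcal B$. This quantity dominates the uniform data error and, by (1), the total error $|\hat\Sigma_T(\hat Q)-\Sigma_T(\hat Q)|$.

## 3 Methodology

The difficulty is that $Q$ may depend on the data, so we cannot exchange $\mathbb E$ with $\int dQ$. We can exchange it with $\int dS$. We therefore move from $Q$ to $S$ before taking any expectation.

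### 3.1 The change of measure for the data error

Let $k>1$ and $q=k/(k-1)$. For every real $\lambda$ and every $Q\in\mathcal B$, Jensen's inequality followed by Hölder's gives

$$
\exp\Big(\lambda\int\Delta\,dQ\Big)\le\Big(\int e^{\lambda\Delta/q}\,\frac{dQ}{dS}\,dS\Big)^{q}\le(1+\delta)^{\frac1{k-1}}\int e^{\lambda\Delta}\,dS. \tag{3}
$$

The right side does not involve $Q$. Thus a Chernoff bound at a single frequency transfers to the entire ball.

**Proposition 1.** *For $k>1$ and $s>0$,*

$$
\Pr(G\ge s)\le2(1+\delta)^{\frac1{k-1}}\exp\Big(-\frac{ns^2}{4M^2}\Big).
$$

Appendix A.2.1 contains the proof.

### 3.2 Consistency with a learnt spectral distribution

**Theorem 1.** *Let $k>1$ and $\gamma=\min\{1,k-1\}$. Choose $\hat Q\in\mathcal B$ from the data by any measurable rule, and then draw the $m$ frequencies i.i.d. from $\hat Q$. For every $\varepsilon>0$,*

$$
\Pr\big(G+|W(\hat Q)|\ge\varepsilon\big)\le\sqrt2\exp\Big(\frac{-\gamma n\varepsilon^2}{16M^2(1+\delta)}\Big)+2\exp\Big(\frac{-m\varepsilon^2}{32M^2}\Big). \tag{4}
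$$

*If $\|z_i\|\le R$ and $\int\|\omega\|^2d\hat Q\le\sigma^2$ almost surely, the last term may be replaced by $C(\varepsilon)$ with $c=8$.*

The proof is in Appendix A.2.2. The original argument specializes to the self-conjugate exponent $k=2$. For every $k\ge2$, Theorem 1 gives the printed right side of (2) when $M\le4$, since then $16M^2\le256$. For general $M$, it gives that right side with $\max\{4,M^2/4\}$ in the first exponent. By Claim 1, neither the square on $M$ nor the factor $\gamma$ can be dropped.

**Remark 1.** If $a\ge1/2$, the last term of (4) is already at most $C(\varepsilon)$ with $c=8$. In that case $R$ can be any number, including $l^2t_{\max}^2$. Only for $a<1/2$ do we need $R$ to bound $\|z_i\|$, and there the choice $l^2t_{\max}^2$ can fail (Appendix A.1).

**Remark 2.** Appendix A.3 recovers two further parts of the printed statement. The supremum can include the feature error if the samples for different $Q$ are suitably coupled. Also, when $m\le2n$ and $a\ge1$, a uniform second-moment bound gives the printed right side for all $k>0$ and all $M$. Theorem 1 uses neither result.

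## 4 Related work

**Kernel learning over a divergence ball.** The closest predecessor of the theorem is the consistency result of Sinha & Duchi (2016) for kernel alignment, which treats $k\ge2$ by duality. Xu et al. (2021) combine an argument of this kind with the covering method of Rahimi & Recht (2007).

**Change of measure.** Combining Jensen's and Hölder's inequalities is a PAC-Bayesian technique of Bégin et al. (2016) and Alquier & Guedj (2018). The second step of (3) is the comparison inequality for exponential integrals of Atar et al. (2015). Letarte et al. (2019) treat kernel alignment for all $k>1$ by applying Hölder's inequality to $|\Delta|$ itself, which gives polynomial tails. They also apply the Kullback–Leibler bound of Lever et al. (2013). Together with a comparison of the Kullback–Leibler and Rényi divergences, that bound yields an estimate of the same shape as Proposition 1, so we claim no novelty for this shape. Inequality (3) reaches it without the variational formula for relative entropy or the comparison of divergences. These bounds do not include the feature error.

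**U-statistics.** Averaging over permutations is due to Hoeffding (1963). The effective sample size $n/2$ in place of $\lfloor n/2\rfloor$ is due to Wang et al. (2017); see also Ai et al. (2026). We obtain it from an elementary case of the inequality of Finner (1992), which we prove by Cauchy–Schwarz.

Our contribution is to assemble these elementary steps into a direct proof of the whole theorem, and to correct its statement.

## 5 Discussion

The consistency of a learnt temporal kernel reduces to one change of measure and two Chernoff bounds. The proof of (4) uses only $|H_\omega|\le M$, so it applies to any bounded random features.

**Scope and limitation.** We do not prove (2) in its literal generality, because it is false. As in the original proof, the events are independent and the network kernel is fixed. The frequencies are drawn after $\hat Q$ is chosen, as in each iteration of Algorithm 1 of Xu et al. Training a generator on one frozen noise sample needs additional restrictions on the generator, by Claim 1.

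## A Appendix

### A.1 Supplementary material for Section 2

*Proof for Claim 1.* Let $x$ be constant, so that $\Sigma\equiv M$, and let $t$ be uniform on $[0,2\pi]$. Use frequencies $\omega'=\omega''=(0,w)$ with $w\in\mathbb R$. Then

$$
H_w=M\cos\big(w(t-\tilde t)\big),\qquad u(w)=M\Big(\frac{\sin\pi w}{\pi w}\Big)^2 .
$$

In each example the frequencies are bounded, so $C(\varepsilon)\to0$ as $m\to\infty$.

**Case 1.** Let $S$ be the point mass at $w=1$, and take $n=2$, $\delta=0$ and $\varepsilon=M/2$. The error is $M\cos(t_1-t_2)$, so the left side of (2) is $2/3$ for every $M$. As $m\to\infty$, the right side tends to $\sqrt2e^{-M/128}$, which is below $2/3$ for $M\ge128$. The same example excludes any denominator of order $o(M^2)$.

**Case 2.** Take $M=1$, $\varepsilon=1/2$, $\delta=11$, and $S$ uniform on $\{1,\dots,12^n\}$. Divide $[0,2\pi)^n$ into $12^n$ cubes of side $\pi/6$. Two of the points $j(t_1,\dots,t_n)\bmod2\pi$, $0\le j\le12^n$, lie in the same cube. The difference $w$ of their indices puts every $wt_i$ within $\pi/6$ of $2\pi\mathbb Z$. Hence $U(w)\ge1/2$, while $u(w)=0$.

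The point mass at $w$ has no feature error. Its divergence is $12^{n(k-1)}-1$, which is at most $11$ whenever $k\le1+1/n$. For these $k$ the left side of (2) equals $1$, whereas the right side is small if we take first $n$ and then $m$ large. At $k=1+1/n$, a bound of the form (4) forces $\gamma\le768(k-1)\log\sqrt2$.

**Case 3.** Take $M=1$, $\varepsilon=1/2$ and $S$ uniform on $[0,1)$. Then $\Sigma_T(S)<\int_0^\infty u(w)\,dw=1/2$, while $U(w)\to1$ as $w\to0$, uniformly in the data.

First let $w_j=g(\xi_j)$ with shared uniform noise $\xi_j$. Any $g$ that permutes $N$ equal subintervals preserves $S$, and some such $g$ moves all the $\xi_j$ into $[0,m/N)$. Letting $N\to\infty$ shows that the supremum of the error exceeds $1/2$.

Next let $\delta>0$, and draw independent samples from the densities $1+\eta(2w-1)$ along a sequence of small $\eta\downarrow0$. These distributions lie in $\mathcal B$, and they satisfy $\Sigma_T(Q)\le\Sigma_T(S)$ because $u$ decreases on $[0,1]$. For any fixed neighborhood of $0$, almost surely one of the samples lies entirely within it. Again the supremum exceeds $1/2$. In both cases the left side of (2) is $1$ for all $n$ and $m$. ∎

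The last setting also justifies Remark 1. Since $x$ is constant, $l$ may be arbitrarily small, and so may $C(\varepsilon)$ if $R=l^2t_{\max}^2$. Yet for $\delta=0$, $m=1$ and $n\to\infty$, the error tends to the nondegenerate variable $u(w_1)-\Sigma_T(S)$.

### A.2 Supplementary material for Section 3

We use Hoeffding's lemma: if $|Y|\le M$, then

$$
\mathbb E\,e^{\lambda(Y-\mathbb EY)}\le e^{\lambda^2M^2/2}\qquad(\lambda\in\mathbb R). \tag{A.1}
$$

Indeed, the logarithm of the left side vanishes at $0$ together with its derivative. Its second derivative is the variance of $Y$ under a tilted law, and so is at most $M^2$.

#### A.2.1 Proof for Proposition 1

Fix $\omega$ and $\lambda\in\mathbb R$. Put $f=\exp\big(\frac\lambda n(H_\omega-u(\omega))\big)$ and $z_{n+1}=z_1$. The statistic $U(\omega)$ is the average of $\frac1n\sum_iH_\omega(z_i,z_{i+1})$ over all reorderings of the data. Therefore

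$$
\mathbb E\,e^{\lambda\Delta(\omega)}\le\mathbb E\prod_{i=1}^nf(z_i,z_{i+1})\le\big(\mathbb Ef(z_1,z_2)^2\big)^{n/2}\le e^{\lambda^2M^2/n}. \tag{A.2}
$$

The first step is Jensen's inequality, and the last is (A.1). For the middle step, Cauchy–Schwarz shows that $(f*g)(z,\tilde z)=\mathbb E[f(z,z_1)g(z_1,\tilde z)]$ satisfies $\|f*g\|_2\le\|f\|_2\|g\|_2$. Integrating out $z_2,\dots,z_{n-1}$ thus leaves $\mathbb E[f^{*(n-1)}(z_1,z_n)f(z_n,z_1)]\le\|f\|_2^n$.

Now let $\lambda>0$. Apply (3) with $\pm\lambda$, take the supremum over $Q$, and then take expectations. By Fubini's theorem and (A.2),

$$
\mathbb E\,e^{\lambda G}\le(1+\delta)^{\frac1{k-1}}\int\mathbb E\big[e^{\lambda\Delta}+e^{-\lambda\Delta}\big]dS\le2(1+\delta)^{\frac1{k-1}}e^{\lambda^2M^2/n}.
$$

Markov's inequality with $\lambda=ns/(2M^2)$ completes the proof. ∎

#### A.2.2 Proof for Theorem 1

The probability in (4) is at most $p_1+p_2$, where $p_1=\Pr(G\ge3\varepsilon/4)$ and $p_2=\Pr(|W(\hat Q)|\ge\varepsilon/4)$.

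**Data error.** Put $D=1+\delta$ and $\theta=4\gamma/(9D)\le1$. Proposition 1 gives

$$
p_1\le p_1^\theta\le(2D)^{\frac4{9D}}\exp\Big(\frac{-\gamma n\varepsilon^2}{16M^2D}\Big).
$$

Since $\log(2D)\le2D/e$, the prefactor is at most $e^{8/(9e)}<\sqrt2$.

**Feature error.** Given the data and $\hat Q$, the variables $U(\omega_j)$ are i.i.d. and bounded by $M$. So (A.1) gives $\mathbb E\,e^{\pm\lambda W(\hat Q)}\le e^{\lambda^2M^2/(2m)}$. Markov's inequality with $\lambda=m\varepsilon/(4M^2)$ yields $p_2\le2e^{-m\varepsilon^2/(32M^2)}$. This proves (4).

**The printed form of $C(\varepsilon)$.** For $\|z\|\le R$ we have $\|\psi_\omega(z)-\psi_\nu(z)\|\le R\|\omega-\nu\|/\sqrt2$. Hence

$$
|U(\omega)-U(\nu)|\le\sqrt2MR\,\|\omega-\nu\|. \tag{A.3}
$$

Taking $\nu=0$ bounds the conditional variance of $U(\omega_j)$ by $2M^2R^2\sigma^2$. Chebyshev's inequality then gives $p_2\le8a^2$. A weighted geometric mean of our two bounds on $p_2$ gives

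$$
p_2\le(8a^2)^{\frac{d+1}{d+3}}\Big(2e^{-m\varepsilon^2/(32M^2)}\Big)^{\frac2{d+3}}\le8a^{\frac{2d+2}{d+3}}\exp\Big(\frac{-m\varepsilon^2}{16M^2(d+3)}\Big).
$$

This is at most $C(\varepsilon)$ with $c=8$. ∎

### A.3 Supplementary material for Remark 2

The printed statement specifies the law of $\hat\Sigma_T(Q)$ for each $Q$, but not the joint law as $Q$ varies. One choice of joint law permits the full supremum.

**Proposition A.1.** *Let $k>1$. The variables $\hat\Sigma_T(Q)$, $Q\in\mathcal B$, can be coupled, each keeping its joint law with the data, so that the left side of (2), as an outer probability, is at most the right side of (4).*

*Proof.* Given the data, let $F_Q^{-1}$ be the quantile function of $U(\omega)$ under $Q$. Realize $\hat\Sigma_T(Q)$ as $\frac1m\sum_jF_Q^{-1}(V_j)$, where the $V_j$ are i.i.d. uniform on $(0,1)$, independent of the data, and shared by all $Q$. Let $K$ be the supremum distance between their empirical distribution function and the uniform one.

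Each $F_Q^{-1}$ is monotone with values in $[-M,M]$. Integration by parts therefore gives $|W(Q)|\le2MK$ for all $Q$ at once. Massart (1990) proves that $\Pr(K\ge s)\le2e^{-2ms^2}$ for $s>0$. Take $s=\varepsilon/(8M)$ and add the bound on $p_1$ above. ∎

**Proposition A.2.** *Suppose $\|z_i\|\le R$, $a\ge1$ and $m\le2n$. Replace $\mathcal B$ by the set of all $Q$ with $\int\|\omega\|^2dQ\le\sigma^2$. Then $\Pr(G+|W(\hat Q)|\ge\varepsilon)\le C(\varepsilon)$, with $c$ depending only on $d$.*

*Proof.* The bound on $p_2$ is unchanged, so we consider $p_1$. Put $b=2d+2$. By (A.3), $\Delta$ is Lipschitz with constant $L=2\sqrt2MR$. Set

$$
r=\frac{\varepsilon}{4L\sqrt b},\qquad\lambda=\frac{n\varepsilon}{4M^2},\qquad Z_\pm=\sum_{v\in r\mathbb Z^b}e^{\pm\lambda\Delta(v)-\|v\|^2/\sigma^2}.
$$

Rounding each coordinate of $\omega$ toward zero, to a multiple of $r$, shows that

$$
\pm\lambda\Delta(\omega)\le\lambda\varepsilon/4+\|\omega\|^2/\sigma^2+\log Z_\pm .
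$$

Integrating against $Q$, we see that $G\ge3\varepsilon/4$ forces $\max\{Z_+,Z_-\}\ge e^{\lambda\varepsilon/2-1}$. By (A.2),

$$
\mathbb EZ_\pm\le(1+\sqrt\pi\,\sigma/r)^be^{\lambda^2M^2/n}\le(11\sqrt b\,a)^be^{\lambda^2M^2/n}.
$$

Markov's inequality gives $p_1\le2e(11\sqrt b\,a)^be^{-n\varepsilon^2/(16M^2)}$. The result follows from $p_1\le p_1^{1/(d+3)}$ and $n\ge m/2$. ∎
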